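# Sharp Condition Number Analysis of Random Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost and the numerical stability of kernel methods depend on the condition number $\kappa(K)$ of the Gram matrix of a random sample. In particular, the known condition number bounds for kernel-based density ratio estimators contain $\kappa(K)$ as an unevaluated factor. In this paper, we evaluate it for $n$ independent samples in a fixed dimension $d$. For the Gaussian kernel of width $\sigma$, we prove
$$\log\kappa(K)=m\log(\sigma^2m/e)-2m\min u_P+o_p(m),\qquad m=(d!\,n)^{1/d},$$
where $u_P$ solves the complex Monge–Ampère equation for the sampling distribution $P$. For Matérn kernels of smoothness $\nu\ne1$ and $d\ge2$, we prove that $\kappa(K)/n^{1+2(\nu+\min\{\nu,1\})/d}$ converges to a Fréchet distribution. We also give a matching smoothed-analysis tail bound for every sample size. These results determine the condition numbers of the kernel least-squares and kernel mean matching estimators.

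## 1 Introduction

Kernel interpolation, Gaussian process regression and kernel-based density ratio estimation all lead to computations with the Gram matrix $K$ of a sample. When the sample is random, the difficulty of these computations is described by the distribution of the condition number $\kappa(K)$.

Kanamori, Suzuki and Sugiyama (2009) proposed to compare density ratio estimators from this viewpoint. Their models were the limit law of Edelman (1988) and the *smoothed analysis* of Sankar, Spielman and Teng (2006), both of which concern matrices with independent Gaussian entries. They bounded the condition number of each Hessian matrix by $\kappa(K)$ times a factor depending on the loss function. They also found a reduced formulation from which $\kappa(K)$ disappears. The size of $\kappa(K)$ was left open, and with it the actual conditioning of the estimators and the gain of the reduction.

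The standard upper bounds on $\kappa(K)$ use the smallest distance between samples. For random samples, they give $\log\kappa(K)=O_p(n^{4/d})$ for the Gaussian kernel and $\kappa(K)=O_p(n^{1+4\nu/d})$ for Matérn kernels. To our knowledge, the correct orders have not been determined for the multivariate Gaussian kernel or for $\nu>1$.

In this paper, we determine these orders and the constants that accompany them. For the Gaussian kernel, $\log\kappa(K)$ is of order $n^{1/d}\log n$. The leading term does not depend on the sampling distribution, and the second term depends on it through a nonlinear potential. For Matérn kernels, we obtain counterparts of both Edelman's limit law and the Sankar–Spielman–Teng tail bound. The two families are ill-conditioned for different reasons. In the Gaussian case the whole sample is responsible, and in the Matérn case it is one close pair together with its neighbors.

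Section 2 fixes the notation and reviews earlier work. Sections 3 and 4 contain the main results for the Gaussian and Matérn kernels. Section 5 applies them to density ratio estimation, and Section 6 lists what remains open. The main proofs are given in the appendices.

## 2 Kernel Matrices of Random Samples

### 2.1 Formulation and Notations

Let $X_1,\dots,X_n$ be independent random points in $\mathbb R^d$ with Lebesgue densities. The dimension is fixed, and limits are taken as $n\to\infty$. For a kernel $k$, put $K=(k(X_i,X_l))_{i,l}$ and $\kappa(K)=\lambda_{\max}(K)/\lambda_{\min}(K)$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. The leave-one-out conditional variance is
$$v_i=\frac1{(K^{-1})_{ii}}=\sup\{|f(X_i)|^2:\ \|f\|_{\mathcal H}\le1,\ f(X_l)=0\text{ for }l\ne i\}.$$
Comparing $\|K^{-1}\|$ with the diagonal and the trace of $K^{-1}$, we have
$$n^{-1}\min_iv_i\le\lambda_{\min}(K)\le\min_iv_i.\tag{1}$$

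### 2.2 Existing Bounds

Let $q$ be the smallest distance between samples. The method of Narcowich and Ward (1991) and Schaback (1995) gives $-\log\lambda_{\min}(K)=O(q^{-2})$ for the Gaussian kernel and $\lambda_{\min}(K)\ge cq^{2\nu}$ for Matérn kernels. It has been refined by Diederichs and Iske (2019) and Wenzel and Iske (2024). For random samples $q$ is of order $n^{-2/d}$, which yields the bounds quoted above. For Sobolev kernels at random points, lower bounds in the bulk of the spectrum have been studied by Buchholz (2022) and Haas et al. (2023).

In the other direction, Belkin (2018) showed that Gaussian kernel eigenvalues decay at least like $\exp(-cn^{1/d})$. Karvonen and Oates (2026) proved factorial decay of the conditional variance for $d=1$ and for designs containing a Cartesian grid. They expressed the belief that such estimates hold for almost any design. Logarithmic potentials govern univariate Vandermonde-type matrices (Shah and Urschel, 2026). In several variables, the connection between random Vandermonde determinants and the Monge–Ampère equation is due to Berman (2017, 2019).

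## 3 Condition Number Analysis for the Gaussian Kernel

In this section, $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$ and $m=(d!\,n)^{1/d}$.

**Assumption 1.** The density $p_i$ of $X_i$, which may depend on $n$, satisfies $\int p_i(x)^{1+a}e^{a|x|}dx\le A$ for constants $a,A>0$. The average of the $n$ laws converges weakly to a probability measure $P$.

This covers i.i.d. samples from a normal distribution or from a compactly supported $L^{1+a}$ density. It also covers the model of smoothed analysis, in which bounded deterministic points with a limiting empirical distribution receive independent Gaussian perturbations of fixed variance.

### 3.1 Potential of the Sampling Distribution

Put $\varphi_0(z)=\frac12\log(1+|z|^2)$ on $\mathbb C^d$, and normalize $dd^c$ so that $(dd^c\varphi_0)^d$ has mass one. Let $\mathcal L$ be the class of plurisubharmonic functions $v$ for which $v-\varphi_0$ is bounded above. We apply Theorem 1.1 of Vu (2018) to $\mathbb{RP}^d\subset\mathbb{CP}^d$. It shows that
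$$(dd^cu)^d=P$$
has a solution $u\in\mathcal L$ such that $u-\varphi_0$ is Hölder continuous on $\mathbb{CP}^d$. This solution is unique up to an additive constant.

To fix the constant, let $\rho(z)=\lim_{t\to\infty}(u(tz)-\log t)$ be the Robin function. Regard $h=\rho-\log|z|$ as a function on $\mathbb{CP}^{d-1}$, with Fubini–Study form $\omega$ of volume one, and put
$$\mathcal E(\rho)=\frac1d\sum_{r=0}^{d-1}\int h\,(\omega+dd^ch)^r\wedge\omega^{d-1-r}.$$
Adding a constant to $u$ adds the same constant to $\mathcal E(\rho)$. The *potential* $u_P$ is the solution with $\mathcal E(\rho)=0$. For $d=1$, it is $\int\log|z-y|\,P(dy)$.

### 3.2 Two-term Evaluation

**Theorem 1 (Gaussian Kernel).** Suppose that Assumption 1 holds. Let $\sigma$ be fixed, or more generally let $n^{-c}\le\sigma\le n^C$ with constants $c<1/(2d)$ and $C$. Then
$$\max_{i\le n}\big|\log v_i+m\log(\sigma^2m/e)-2m\,u_P(X_i)\big|=o_p(m),\tag{2}$$
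and
$$\log\kappa(K)=m\log(\sigma^2m/e)-2m\min_{\mathbb R^d}u_P+o_p(m).\tag{3}$$

Appendix A contains the proof. The main difficulty is that discarding any fixed fraction of the sample changes the first term by much more than the second. We therefore treat the shape and the size of the extremal functions separately.

**Remark 1.** The laws need not be identical, so $X_n$ may be a test point drawn from another density, even outside the support of $P$. Then (2) gives the exponential rate of the posterior variance at that point. This is a sharp form, for random designs and test points, of the behavior anticipated by Karvonen and Oates (2026).

**Example 1.** Let $d=1$ and let $P$ be uniform on $[-1,1]$. Then $\min u_P=-1$, and $\log\kappa(K)=n\log(e\sigma^2n)+o_p(n)$.

**Example 2.** Let $P$ be the product of arcsine laws on $[-1,1]^d$. This is the Monge–Ampère measure of $\max_r\log|z_r+\sqrt{z_r^2-1}|$. That function has minimum zero and $\mathcal E(\rho)=\log2-\frac12\sum_{r=2}^d1/r$. Hence
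$$\log\kappa(K)=m\log(4\sigma^2m)-m\Big(1+\frac12+\dots+\frac1d\Big)+o_p(m).$$

## 4 Condition Number Analysis for Matérn Kernels

In this section, $d\ge2$, $\nu>0$ and $\nu\ne1$. Put $s=\nu+d/2$ and $\alpha=\min\{\nu,1\}$. After rescaling, the Matérn kernel is
$$k(x,y)=(2\pi)^{-d}\int e^{\mathrm i\xi\cdot(x-y)}(1+|\xi|^2)^{-s}d\xi.$$

### 4.1 Smoothed Evaluation

**Theorem 2 (Tail Bound).** Let $X_1,\dots,X_n$ be independent, with densities bounded by $\Lambda\ge1/n$. There is a constant $C$, depending only on $d$ and $\nu$, such that for all $t>0$,
$$\Pr\big(\kappa(K)>t\,n^{1+2(\nu+\alpha)/d}\Lambda^{2\nu/d}\big)\le Ct^{-d/(2\alpha)}.$$

In particular, arbitrary points perturbed by $N(0,\varsigma^2I)$ noise with $\varsigma\le1$ satisfy $\kappa(K)=O_p(n^{1+2(\nu+\alpha)/d}\varsigma^{-2\nu})$.

### 4.2 Limit Distribution

Let $\mathcal B$ be the set of compactly supported real $f\in H^s(\mathbb R^d)$ with $f(0)=0$ and $(2\pi)^{-d}\int|\hat f|^2|\xi|^{2s}d\xi\le1$. For a locally finite set $\Pi\subset\mathbb R^d$, define
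$$Q_\Pi(h)=\begin{cases}\sup\{(h\cdot\nabla f(0))^2:\ f\in\mathcal B,\ f=0\text{ on }\Pi\},&\nu>1,\\ \sup\{f(h)^2:\ f\in\mathcal B\},&\nu<1.\end{cases}$$
Put $c_{d,\nu}=E\operatorname{vol}\{h:Q_\Pi(h)\le1\}$, where $\Pi$ is a Poisson process of unit intensity.

**Theorem 3 (Limit Distribution).** Let the samples be i.i.d. from a distribution $P$ with bounded density $p$. Then $0<c_{d,\nu}<\infty$, and for every $y>0$,
$$\lim_{n\to\infty}\Pr\big(n^{2(\nu+\alpha)/d}\lambda_{\min}(K)>y\big)=\exp\Big(-\frac{c_{d,\nu}}2(2y)^{d/(2\alpha)}\int p^{1+\nu/\alpha}dx\Big).\tag{4}$$
Let $\mu_1$ be the largest eigenvalue of the integral operator of $k$ on $L^2(P)$. Then for every $t>0$,
$$\lim_{n\to\infty}\Pr\big(\kappa(K)\le t\,n^{1+2(\nu+\alpha)/d}\big)=\exp\Big(-\frac{c_{d,\nu}}2\Big(\frac{2\mu_1}t\Big)^{d/(2\alpha)}\int p^{1+\nu/\alpha}dx\Big).\tag{5}$$

Both theorems are proved in Appendix B. By (5), the powers of $n$ and $t$ in Theorem 2 are optimal.

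**Remark 2.** Quasi-uniform designs have condition number of order $n^{1+2\nu/d}$. For $\nu>1$, random sampling therefore costs a factor $n^{2/d}$, however smooth the kernel is. The bound through the smallest distance charges $n^{2\nu/d}$.

## 5 Consequences for Density Ratio Estimation

Kanamori et al. (2009) studied the kernel least-squares estimator (KuLSIF), an inductive form of kernel mean matching (KMM), and M-estimators with a convex loss $\psi$. With regularization parameter $\lambda$, the Hessian matrices are
$$H_{\rm KuLSIF}=K\Big(\frac Kn+\lambda I\Big),\qquad H_{\rm KMM}=K\Big(\frac Kn+\lambda I\Big)^2,\qquad H_\psi=\frac1nKDK+\lambda K.$$
Here $D$ is diagonal with entries $\psi''(\hat w(X_i))\ge0$, where $\hat w$ is the fitted function. Let $T_n$ be the largest entry.

**Corollary 1.** Let $\lambda\to0$ with $n\lambda\ge1$.

1. In the setting of Theorem 1, the expansion (3) holds for $\kappa(H_{\rm KuLSIF})$ and $\kappa(H_{\rm KMM})$. It holds for $\kappa(H_\psi)$ whenever $\log(1+T_n)=o_p(m)$.
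2. In the setting of Theorem 3, the limit law (5) holds for $(\lambda/\mu_1)\kappa(H_{\rm KuLSIF})$ and $(\lambda/\mu_1)^2\kappa(H_{\rm KMM})$.

*Proof.* Put $\kappa_R=\kappa(K/n+\lambda I)$. The first two condition numbers equal $\kappa(K)\kappa_R$ and $\kappa(K)\kappa_R^2$. For the Gaussian kernel, $K\preceq nI$ gives $\kappa_R\le1+n$ and $\lambda K\preceq H_\psi\preceq(\lambda+T_n)K$. This proves the first claim. For Matérn kernels, $\lambda_{\max}(K)/n\to\mu_1$ and $\lambda_{\min}(K)\to0$ in probability, so $\lambda\kappa_R\to\mu_1$. ∎

The Hessian of their reduced estimator is $K/n+\lambda I$. Thus (3) and (5) also give the factor gained by the reduction.

## 6 Conclusions

We obtained a two-term expansion of the log condition number of random Gaussian kernel matrices. For Matérn kernels, we obtained the limit distribution and a sharp smoothed tail bound. These results evaluate the factor that was missing from the condition number analysis of density ratio estimators.

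For the Gaussian kernel, we have not determined the fluctuations inside $o_p(m)$, and we have not treated widths of order $n^{-1/(2d)}$ or smaller. For Matérn kernels, the cases $\nu=1$ and $d=1$ are not covered. Dimensions growing with $n$ would also require a different analysis.

## A Proof of Theorem 1

By Jensen's inequality, we may decrease $a$ so that $a<1/d$. Let $\tau$ be the probability measure on $\mathbb R^d$ with density proportional to $(1+|x|^2)^{-(d+1)/2}$. This is the invariant measure of $\mathbb{RP}^d$. Call a family of probability measures *regular* if their $\tau$-densities are bounded in $L^{1+a}(\tau)$. In such a family,
$$\mu(E)\le C\tau(E)^{a/(1+a)}.\tag{6}$$
The laws of the $X_i$, together with $P$, form a regular family. By Hölder's inequality and a union bound, the event
$$\Omega=\Big\{\max_i|X_i|\le C\log n,\ \ \min_{i\ne l}|X_i-X_l|\ge n^{-C}\Big\}$$
has probability tending to one for a large constant $C$.

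Write $u=u_P$. Let $\mathcal P_k$ be the space of complex polynomials of degree at most $k$, and let $N_k=\binom{k+d}d$ be its dimension. For nonzero $f\in\mathcal P_k$, put
$$\|f\|_k=\sup_{\mathbb C^d}|f|e^{-ku},\qquad g_f=\frac1k\log\frac{|f|}{\|f\|_k}-u.$$
Then $g_f$ belongs to $\mathcal G=\{v-u:\ v\in\mathcal L,\ \sup(v-u)=0\}$, which is compact in $L^1_{\rm loc}(\mathbb C^d)$.

### A.1 Results from Pluripotential Theory

The following facts hold for the potential of any member of a regular family.

**(F1)** We have $\tau\{g<-t\}\le Ce^{-ct}$ for all $g\in\mathcal G$, and $\int(v-u)d\tau$ is continuous in $v\in\mathcal L$ (Vu, 2018, Corollary 1.2 and Theorem 1.4). Since $|v-v'|=2\max\{v,v'\}-v-v'$, convergence in $\mathcal G$ implies convergence in $L^q(\tau)$ for every $q<\infty$.

**(F2)** If $v\in\mathcal L$ and $v\le u$ holds $P$-a.e., then $v\le u$ everywhere. This is the domination principle (Boucksom et al., 2010, Corollary 2.5).

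**(F3)** Weak convergence within a regular family implies uniform convergence of the potentials, modulo constants. To see this, normalize by $\sup(u_\mu-\varphi_0)=0$. The proofs of Propositions 3.1 and 3.3 of Eyssidieux et al. (2009) use only exponential integrability of the reference measure. By (F1), they give $\|u_\mu-u_{\mu'}\|_\infty\le C\|u_\mu-u_{\mu'}\|_{L^2(\tau)}^\gamma$ for some $\gamma>0$. The potentials are therefore precompact in the uniform norm, and uniqueness identifies the limit.

**(F4)** For large $k$ and every $x$, there is $f\in\mathcal P_k$ with $\|f\|_k\le1$ and $|f(x)|\ge k^{-C}e^{ku(x)}$. This is the Ohsawa–Takegoshi extension from a point, as in Demailly (1992). The $L^2$ bound becomes a uniform bound by the mean value inequality on balls of radius $k^{-C}$, because $u-\varphi_0$ is Hölder continuous.

**(F5)** For $N=N_k$, put
$$Z(x_1,\dots,x_N)=\frac1k\log\big|\det(x_i^\gamma)_{i\le N,\,|\gamma|\le k}\big|-\sum_iu(x_i),\qquad Z^*=\sup_{(\mathbb C^d)^N}Z.$$
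There are real configurations with $Z\ge Z^*-1/k$ whose empirical measures converge to $P$. Indeed, by (F2), $Z^*$ is also the supremum over real points, and $P$ is the equilibrium measure of $(\mathbb{RP}^d,u)$. Weighted Fekete points equidistribute to this measure (Berman et al., 2011, Theorem A). A small perturbation moves them into $\mathbb R^d$.

**(F6)** Let $\mathcal H_k$ be the space of homogeneous polynomials of degree $k$, with dimension $h_k$. For continuous $\phi$ on $\mathbb C^d\setminus\{0\}$ with $\phi(tz)=\phi(z)+\log|t|$, let $B_k(\phi)\subset\mathcal H_k$ be the unit ball of $\|H\|_\phi=\sup|H|e^{-k\phi}$. Then
$$\frac1{2kh_k}\log\frac{\operatorname{vol}B_k(\phi)}{\operatorname{vol}B_k(\log|z|)}$$
converges. The limit is $\mathcal E(\phi)$ if $\phi$ is plurisubharmonic (Berman and Boucksom, 2010, Theorem A).

**Lemma 1.** There is a nondecreasing function $\vartheta$ with $\vartheta(0+)=0$ such that, for $f\in\mathcal P_k$ and $q\in\mathcal P_h$,
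$$\|fq\|_{k+h}\ge e^{-k\vartheta(h/k)}\|f\|_k\|q\|_h.$$

*Proof.* Fix $t>0$. The function $g\mapsto\tau\{g>-t\}$ is positive on $\mathcal G$ by (F2) and lower semicontinuous by (F1). Hence its infimum is positive. By (F1), there is $T(t)$ such that $\tau\{g<-T(t)\}$ is smaller than this infimum for all $g\in\mathcal G$. Some point therefore satisfies both $g_f>-t$ and $g_q\ge-T(t)$. Take $\vartheta(\varepsilon)=\inf_t(t+\varepsilon T(t))$. ∎

### A.2 Polynomials Vanishing on the Sample

The next lemma concerns the determinantal energy studied by Berman (2017, 2019), who also exploits its subharmonicity. Lemma 3 is a real analogue of his conjectural formula for the Calabi–Yau equation.

**Lemma 2.** Let $Y_1,\dots,Y_N$, with $N=N_k$, be independent with laws in a regular family. Suppose that the average law converges weakly to $\mu$ as $k\to\infty$. If $Z$ is formed with a potential $u$ of $\mu$, then $Z^*-Z(Y)=o_p(N)$.

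*Proof.* Form $\mathcal G$ with this potential, and put $\|\nu\|_*=\sup_{g\in\mathcal G}|\int g\,d\nu|$. In a regular family, weak convergence implies weak convergence of the densities in $L^{1+a}(\tau)$. Since $\mathcal G$ is compact in the dual space, it also implies convergence in $\|\cdot\|_*$.

As a function of one variable, $Z$ is either identically $-\infty$ or an element of $\mathcal G$ plus a constant. Its mean under a law from a regular family is thus at least its supremum minus $C$. In particular, $Z$ is integrable under products of such laws. Changing one factor at a time gives
$$\Big|\int Z\,d\textstyle\bigotimes_i\nu_i-\displaystyle\int Z\,d\textstyle\bigotimes_i\nu_i'\Big|\le\displaystyle\sum_i\|\nu_i-\nu_i'\|_*.\tag{7}$$

*Step 1.* We show that the left side of (7) is $o(N)$ if two regular arrays have the same limiting average law.

By compactness, there is a finite partition $\{E_b\}$ of $\mathbb R^d$ such that conditional expectation on it moves each $g\in\mathcal G$ by at most $\varepsilon$ in $L^{1+1/a}(\tau)$. Replace $\nu_i$ by $\sum_b\nu_i(E_b)\tau(\cdot\mid E_b)$, and likewise $\nu_i'$. By (7), each integral changes by at most $C\varepsilon N$.

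Since $Z$ is symmetric, its conditional mean given the cells of the points is now a function of the cell counts only. This function is the same for both arrays. By (7), it is Lipschitz with a constant depending only on the partition. The counts divided by $N$ have the same deterministic $L^1$ limit for both arrays, which proves the claim.

It therefore suffices to prove $e_k(\mu)\to0$, where $e_k(\nu)=N^{-1}(Z^*-\int Z\,d\nu^{\otimes N})\ge0$.

*Step 2.* Let $\xi\in\mathbb R^d$ have independent standard Cauchy coordinates, and let $\mathbf 1=(1,\dots,1)$. For a polynomial $f$, real $x$ and $t>0$, the Poisson inequality in each coordinate gives
$$\log|f(x+\mathrm it\mathbf 1)|\le E\log|f(x+t\xi)|.\tag{8}$$
Take a configuration $(x_i)$ from (F5) and translate all its points by $\mathrm it\mathbf 1$. The determinant is unchanged. Then replace the $i$th point by $x_i+t\xi_i$ if $|x_i|\le R$, and by a sample from $\tau$ otherwise, independently over $i$.

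The function $u$ is uniformly continuous and satisfies $|u(z+w)-u(z)|\le C+\log(1+|w|)$. By (8), the translation and the replacements of the first kind lower the mean of $Z$ by at most $\varpi(t)$ per point, where $\varpi(0+)=0$. Each replacement of the second kind lowers it by at most $C$.

For fixed $R$ and $t$, the new laws are regular because $a<1/d$. Their average converges to
$$\nu_{R,t}=\mu|_{\{|x|\le R\}}*\operatorname{law}(t\xi)+\mu\{|x|>R\}\,\tau.$$
Step 1 and (7) give
$$\limsup_ke_k(\mu)\le\varpi(t)+C\mu\{|x|>R\}+\|\mu-\nu_{R,t}\|_*.$$
Translation by $y$ increases the $L^{1+a}(\tau)$ norm of a $\tau$-density by a factor of at most $C(1+|y|)^{(d+1)a/(1+a)}$. The exponent is less than one, so Minkowski's inequality shows that $\{\nu_{R,t}:R>0,\ t\le1\}$ is regular. Letting $t\to0$ and $R\to\infty$ completes the proof. ∎

**Lemma 3.** Let $j/m\to1$ and $\eta>0$. With probability tending to one, every nonzero $f\in\mathcal P_j$ that vanishes at $n-1$ or more of the samples satisfies $\tau\{g_f<-\eta\}\le\eta$.

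*Proof.* Fix a closed ball $B\subset\mathbb R^d$ and $0<\varepsilon<1/2$. Put $k=\lfloor(1+\varepsilon)m\rfloor$ and $N=N_k\sim(1+\varepsilon)^dn$. Extend the sample to $Y_1,\dots,Y_N$ by independent uniform points of $B$. By (F3), the limiting average law has a potential $u_\varepsilon$ such that $\zeta=\|u_\varepsilon-u\|_\infty\to0$ as $\varepsilon\to0$.

Take a configuration $(x_b)$ from (F5) for $u_\varepsilon$. Let $\ell_b\in\mathcal P_k$ be its Lagrange polynomials, normalized by $\ell_b(x_b)=e^{ku_\varepsilon(x_b)}$. Near-maximality gives $|\ell_b|e^{-ku_\varepsilon}\le e$. Thus the weighted supremum norm of $\sum c_b\ell_b$ lies between $|c|/\sqrt N$ and $e\sqrt N|c|$.

The matrix $M=(\ell_b(Y_i)e^{-ku_\varepsilon(Y_i)})_{i,b}$ has norm at most $eN$, and $|\det M|\ge e^{-o_p(kN)}$ by Lemma 2. For fixed $\theta>0$, its $\lceil\theta N\rceil$th smallest singular value is therefore at least $e^{-o_p(k)}$. So every subspace of $\mathcal P_k$ of dimension at least $\theta N$ contains some $F\ne0$ with
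$$\|F\|_k\le e^{2\zeta k+o_p(k)}\max_{i\le N}|F(Y_i)|e^{-ku(Y_i)},$$
where the error term does not depend on the subspace.

Apply this to the space of products $fq$, where $q\in\mathcal P_{k-j}$ vanishes at the exceptional sample, if there is one. Its dimension is at least $N_{k-j}-1\sim\varepsilon^dn$. These products vanish at all $X_i$, so only the points in $B$ contribute to the maximum. With Lemma 1, we obtain, uniformly in $f$,
$$\sup_Bg_f\ge-\vartheta(2\varepsilon)-4\zeta-o_p(1).$$
Since $\varepsilon$ is arbitrary, $\inf_f\sup_Bg_f\to0$ in probability.

It remains to find finitely many balls and $\eta'>0$ such that any $g\in\mathcal G$ with supremum at least $-\eta'$ on each ball satisfies $\tau\{g<-\eta\}\le\eta$. If none exist, there is a sequence $g_l\to g$ in $\mathcal G$ with $\tau\{g_l<-\eta\}>\eta$ and $\sup_Bg_l\to0$ for every rational ball $B$. Hartogs' lemma gives $\sup_Bg=0$ for these balls. By upper semicontinuity, $g=0$ on $\mathbb R^d$, which contradicts (F1). ∎

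### A.3 Widths of the Fock Space

The kernel $e^{x\cdot y/\sigma^2}$ has the norm $\|\sum c_\gamma z^\gamma\|_F^2=\sum\sigma^{2|\gamma|}\gamma!\,|c_\gamma|^2$. From now on, put
$$L=\log(\sigma^2m),\quad\delta=L^{-1/2},\quad j=\lceil(1+\delta)m\rceil,\quad j'=\lfloor(1-\delta)m\rfloor,\quad S=e^{-m(L-1)/2}.$$
The assumption on $\sigma$ gives $L\asymp\log n$.

The spaces $\mathcal H_k$ are orthogonal for $\|\cdot\|_F$. On $\mathcal H_k$, this norm is $c_k$ times the normalized $L^2$ norm on the unit sphere of $\mathbb C^d$, where $c_k^2=\sigma^{2k}(k+d-1)!/(d-1)!$. Since $c_k\le n^Ce^{kL/2}$ for $k\le m$, we have, for large $n$,
$$\|f\|_F\le S^{-1}e^{-m\sqrt L/3}\sup_{|z|\le1}|f|\qquad(f\in\mathcal P_{j'}).\tag{9}$$

**Lemma 4.** For each $c>0$ and large $n$, the following hold.

1. On some subspace of $\mathcal P_j$ of dimension greater than $n$, we have $\|f\|_j\ge Se^{-cm}\|f\|_F$.
2. On some subspace of $\mathcal P_j$ of codimension less than $n$, we have $\|f\|_j\le Se^{cm}\|f\|_F$.

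Step 1 below is a variant of the lifting of homogeneous polynomials in Bloom (1998). Step 2 follows the truncation idea of Chen and Maclean (2015).

*Proof. Step 1.* We establish two estimates, uniformly for $j'<k\le j$.

- (a) The homogeneous part $f_k$ of $f\in\mathcal P_j$ satisfies $\|f_k\|_\rho\le e^{o(m)}\|f\|_j$.
- (b) Each $H\in\mathcal H_k$ has a lift $\tilde H\in H+\mathcal P_{j'}$ with $\|\tilde H\|_j\le e^{o(m)}\|H\|_\rho$.

Fix $\eta>0$, and choose $R$ such that $|u-\rho|\le\eta$ for $|z|\ge R$. Cauchy's formula on the circles $\{e^{\mathrm i\theta}z\}$ with $|z|=R$ gives $\|f_k\|_\rho\le e^{\eta j+C_R(j-k)}\|f\|_j$. This proves (a).

For (b), let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ for $|z|\le R$ and to $1$ for $|z|\ge2R$. Apply Theorem 4.4.2 of Hörmander (1990) with the weight $2(j'-2)u$. Since $e^{2u}\asymp1+|z|^2$, it gives $w$ with $\bar\partial w=H\bar\partial\chi$ and
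$$\int|w|^2e^{-2j'u}\le C\int|H\bar\partial\chi|^2e^{-2(j'-2)u}\le e^{2\eta j+o(m)}\|H\|_\rho^2.$$
The function $\tilde H=\chi H-w$ is entire. Since $\tilde H-H=-w$ for $|z|\ge2R$, the integral bound forces $\tilde H-H\in\mathcal P_{j'}$.

As $u$ is bounded below, $|\chi H|e^{-ju}\le e^{\eta j+o(m)}\|H\|_\rho$ and $e^{-ju}\le e^{o(m)}e^{-j'u}$. Apply the mean value inequality to $\tilde H$ on balls of a fixed radius on which $u$ oscillates by at most $\eta$. It gives $\|\tilde H\|_j\le e^{2\eta j+o(m)}\|H\|_\rho$, which proves (b).

*Step 2.* By John's theorem and simultaneous diagonalization, $\mathcal H_k$ has a basis $(e_{k,b})_b$, orthonormal on the sphere, such that
$$\Big\|\sum_bx_be_{k,b}\Big\|_\rho=k^{O(1)}\max_b|x_b|e^{kt_{k,b}}.$$
The numbers $t_{k,b}$ are uniformly bounded. Let $\nu_k$ be their empirical distribution.

The norm associated with the weight $\min\{\rho,\log|z|-y\}$ is $\max\{\|\cdot\|_\rho,e^{ky}\|\cdot\|_{\log|z|}\}$. Hence (F6) shows that $\int\max\{t,y\}\,d\nu_k(t)$ converges for every $y$. It follows that $\nu_k$ converges weakly to some $\nu_\infty$. By (F6) again, $\int t\,d\nu_\infty=-\mathcal E(\rho)=0$.

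*Step 3.* Put $y_k=(k-m)L/(2m)$. Stirling's formula gives, uniformly for $j'<k\le j$,
$$\|e_{k,b}\|_\rho/\|e_{k,b}\|_F=S\exp\big(m(t_{k,b}-y_k)+o(m)\big).\tag{10}$$
For a fixed real $x$, call $e_{k,b}$ *selected* if $t_{k,b}-y_k\ge x$. Let $N(x)$ be $N_{j'}$ plus the number of selected vectors. Then
$$N(x)-N_{\lfloor m\rfloor}=\sum_{j'<k\le j}h_k\big(\nu_k([x+y_k,\infty))-\mathbf 1[y_k\le0]\big).$$
The summands vanish outside a bounded range of $y_k$. The points $y_k$ have spacing $L/(2m)\to0$, and their range exhausts $\mathbb R$. Moreover, $h_k\sim dn/m$ and $N_{\lfloor m\rfloor}=n+O(n/m)$. The sum is thus a Riemann sum for
$$\int\big(\nu_\infty([x+y,\infty))-\mathbf 1[y\le0]\big)dy=-x,$$
and we obtain
$$N(x)=n-\frac{2dn}L(x+o(1)).$$

For the first claim, take $x=-c/2$ and the span of $\mathcal P_{j'}$ and the selected vectors. Its dimension is $N(x)>n$. For $f$ in this span, (a) and (10) bound the Fock norm of each selected component by $S^{-1}e^{cm/2+o(m)}\|f\|_j$. The component in $\mathcal P_{j'}$ is at most $e^{Cm}\|f\|_j$ on the unit ball, so it is negligible by (9).

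For the second claim, take $x=c/2$ and the span of the lifts of the unselected vectors. Its codimension is $N(x)<n$. If $f=\sum x_{k,b}\tilde e_{k,b}$, orthogonality gives $|x_{k,b}|\,\|e_{k,b}\|_F\le\|f\|_F$. Now (b) and (10) give $\|f\|_j\le Se^{cm/2+o(m)}\|f\|_F$. ∎

### A.4 From Most Samples to All Samples

On $\Omega$, we have $|u(X_i)|=O(\log\log n)$. So the weights $e^{ku(X_i)}$ with $j'\le k\le j$ agree up to factors $e^{o(m)}$, uniformly in $i$. Define
$$\pi_i(k)=\sup\{|f(X_i)|e^{-j'u(X_i)}:\ f\in\mathcal P_k,\ \|f\|_F\le1,\ f(X_l)=0\text{ for }l\ne i\}.$$
Let $\pi_i\ge\pi_i(k)$ be the same supremum over the whole Fock space. Also put
$$U=\max\{\|f\|_j:\ f\in\mathcal P_j,\ \|f\|_F\le1,\ f(X_l)=0\text{ for all }l\}.$$
The next proof is a discrete iteration in the manner of De Giorgi and Kołodziej (1998).

**Lemma 5.** For every deterministic sequence $0<b\le Se^m$ and every $\eta>0$,
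$$\Pr\big(U\ge b,\ \min_i\pi_i<be^{-\eta m}\big)\to0.$$

*Proof.* We work on $\Omega\cap\{U\ge b\}$. For numbers $y_t$ defined below, put
$$B_t=\{i:\ \pi_i(j+t)<be^{-y_tm}\},\qquad y_0=\eta/2.$$

*Initial step.* Among the polynomials in $\mathcal P_j$ of unit Fock norm that vanish at all $X_l$ with $l\ne i$, choose $f_i$ maximizing $\|f_i\|_j$. Choose it as a measurable function of those samples. Then $\|f_i\|_j\ge U$.

Let $0<\eta'<\eta/4$. The event $E_i=\{\tau\{g_{f_i}<-\eta'\}\le\eta'\}$ is independent of $X_i$. By Lemma 3, all the $E_i$ hold with probability tending to one. By (6),
$$\Pr\big(E_i,\ g_{f_i}(X_i)<-\eta'\big)\le C\eta'^{\,a/(1+a)}.$$
If $g_{f_i}(X_i)\ge-\eta'$, then $i\notin B_0$ for large $n$. Since $\eta'$ is arbitrary, Markov's inequality gives $|B_0|=o_p(n)$.

*Inductive step.* Fix a small $\beta>0$, and put $\beta_t=2^{-t}\beta$ and $k_t=\lceil\beta_t^{1/d}m\rceil$. Suppose that $\beta_tn\ge1$ and $|B_t|\le\beta_tn$.

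Let $B_t^{(i)}$ be defined like $B_t$, with the same parameters, for the sample with $X_i$ deleted. Deleting a constraint increases each supremum, so $B_t^{(i)}\subset B_t$. Whenever $|B_t^{(i)}|\le\beta_tn<N_{k_t}$, choose $q_i\in\mathcal P_{k_t}$ with $\|q_i\|_{k_t}=1$ that vanishes at the samples indexed by $B_t^{(i)}$. This choice does not involve $X_i$. By (F1) and (6), outside an event of probability at most $\beta_t^2$,
$$|q_i(X_i)|\ge\beta_t^{Ck_t}e^{k_tu(X_i)}.$$

Assume this inequality. Multiply $q_i$ by a polynomial from (F4) of degree $j'-k_t$ with its peak at $X_i$. We obtain $G\in\mathcal P_{j'}$ that vanishes on $B_t^{(i)}$ and satisfies
$$\|G\|_{j'}\le1,\qquad|G(X_i)|\ge n^{-C}\beta_t^{Ck_t}e^{j'u(X_i)}.$$
By (9), $\|G\|_F\le1/b$.

For each $l\notin B_t^{(i)}\cup\{i\}$, there is $F_l\in\mathcal P_{j+t}$ with $F_l(X_l)=e^{j'u(X_l)}$ and $\|F_l\|_F\le e^{y_tm}/b$ that vanishes at all samples other than $X_l$ and $X_i$. Let $A_l$ be an affine function with $A_l(X_l)=1$, $A_l(X_i)=0$ and coefficients at most $n^C$. Put
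$$f=G-\sum_lG(X_l)e^{-j'u(X_l)}A_lF_l\in\mathcal P_{j+t+1}.$$
Then $f$ vanishes at every sample except $X_i$, where it equals $G(X_i)$. Since $\|z_rF\|_F\le\sigma\sqrt{1+\deg F}\,\|F\|_F$, we have $\|f\|_F\le n^Ce^{y_tm}/b$. Hence $i\notin B_{t+1}$ if we define
$$y_{t+1}=y_t+\frac Cm\big(k_t\log(1/\beta_t)+\log n\big).$$
Thus the expectation of $|B_{t+1}|$, restricted to the event under consideration, is at most $n\beta_t^2$. By Markov's inequality, the probability that $|B_t|\le\beta_tn$ but $|B_{t+1}|>\beta_{t+1}n$ is at most $2\beta_t$.

After $t=O(\log n)$ steps, we have $\beta_tn<1$. So $B_t$ is empty, except with probability $4\beta+o(1)$. At that time,
$$y_t\le\eta/2+C\beta^{1/d}\log(1/\beta)+O(\log^2n/m)<\eta$$
for small $\beta$ and large $n$. Letting $\beta\to0$ proves the lemma. ∎

### A.5 Completion of the Proof

Let $\Gamma_k$ be the matrix with entries
$$e^{-j'u(X_i)-j'u(X_l)}\sum_{r\le k}\frac{(X_i\cdot X_l)^r}{\sigma^{2r}r!},$$
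and put $\Gamma=\Gamma_\infty$. Then $\pi_i^{-2}=(\Gamma^{-1})_{ii}$, and likewise for $\pi_i(k)$ when $\Gamma_k$ is invertible. On $\Omega$, for $k\ge j-1$, the matrix $\Gamma-\Gamma_k$ is positive semidefinite. Its trace is at most
$$e^{Cm}\big(Ce^{-L}\log^2n\big)^j\le\exp\big(-mL-m\sqrt L+O(m\log\log n)\big)\le S^2e^{-m}.\tag{11}$$

*Lower bound.* The subspace in Lemma 4(1) contains a nonzero polynomial vanishing at all samples. Thus $U\ge Se^{-cm}$ for every $c>0$ and large $n$. Lemma 5 gives
$$\min_i\pi_i\ge Se^{-o_p(m)}.\tag{12}$$

*Upper bound.* Consider the map $f\mapsto(f(X_i)e^{-j'u(X_i)})_i$ on $(\mathcal P_j,\|\cdot\|_F)$. Its $n$th singular value is $\lambda_{\min}(\Gamma_j)^{1/2}$. By Lemma 4(2), this is at most $Se^{o(m)}$ on $\Omega$. By (11) and (1), $\min_i\pi_i\le Se^{o(m)}$. Applying Lemma 5 with $b=Se^{2\eta m}$ for small $\eta$, we conclude that $U\le Se^{o_p(m)}$.

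By (1), (11) and (12), we have $\Gamma\preceq2\Gamma_{j-1}$ with probability tending to one. Hence $\pi_i\le\sqrt2\,\pi_i(j-1)$. If $f$ is admissible for $\pi_i(j-1)$, then $(z_1-X_{i,1})f\in\mathcal P_j$ vanishes at all samples and has Fock norm at most $n^C$. The weighted norm $\|z_1-X_{i,1}\|_1$ is bounded below, so Lemma 1 gives $\|f\|_{j-1}\le e^{o(m)}U$. Therefore $\max_i\pi_i\le Se^{o_p(m)}$.

Finally, $v_i=e^{-|X_i|^2/\sigma^2+2j'u(X_i)}\pi_i^2$, and $|X_i|^2/\sigma^2=o(m)$ on $\Omega$. This proves (2).

Applying (F2) to a constant function shows that $u$ attains its minimum on the support of $P$. Hence $\min_iu(X_i)\to\min u$ in probability. Now (3) follows from (1), (2) and $1\le\lambda_{\max}(K)\le n$. ∎

## B Proofs of Theorems 2 and 3

For Theorem 3, set $\Lambda=\|p\|_\infty$. Put $\ell=(n\Lambda)^{-1/d}\le1$ and $Y_i=X_i/\ell$, so that each $Y_i$ has density at most $1/n$. Define
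$$\|f\|_{(\ell)}^2=(2\pi)^{-d}\int|\hat f|^2(\ell^2+|\xi|^2)^sd\xi.$$
Then $\|f\|_{(0)}\le\|f\|_{(\ell)}\le\|f\|_{(1)}$. By scaling, the matrix $G=\ell^{2\nu}K^{-1}$ satisfies
$$y^\top Gy=\min\{\|f\|_{(\ell)}^2:\ f(Y_i)=y_i\text{ for all }i\}.\tag{13}$$
Let $B_R$ be the open ball of radius $R$ about the origin. Fix a smooth function $0\le\chi\le1$, supported in $B_1$ and equal to one on $B_{1/2}$.

### B.1 Local Cardinal Functions

Let $b_i$ be the infimum of $\|f\|_{(1)}$ over functions supported in $Y_i+B_1$ with $f(Y_l)=\delta_{il}$. Let $M_i$ be the number of samples in $Y_i+B_4$. Let $R_i$ be the distance from $Y_i$ to its nearest neighbor, truncated at one.

**Lemma 6.** For all $\varepsilon>0$ and $T\ge0$,
$$\Pr(M_ib_i>\varepsilon^{-\alpha},\ R_i\ge T\varepsilon)\le c(T)\varepsilon^d.$$
The function $c$ depends only on $d$ and $\nu$, is bounded, and tends to zero as $T\to\infty$.

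*Proof.* Condition on $Y_i$ and move it to the origin. For a nonnegative function $F$ of the other samples in $B_4$, the density bound gives
$$EF\le\sum_{r\ge0}\frac1{r!}\int_{B_4^r}F=e^{\operatorname{vol}B_4}EF(\Pi),$$
where $\Pi$ is a unit Poisson process. We may thus assume that the other points form $\Pi$. List them as $y_1,y_2,\dots$ by increasing norm, and put $r_a=\min\{|y_a|,1\}$.

If $\nu<1$, the function $\chi(\cdot/r_1)$ gives $b_i\le Cr_1^{-\nu}$. In this case put $w=1$.

If $\nu>1$, put $q=\lceil\nu\rceil\ge2$. Multiply $\chi(z/r_{q+1})$ by the factors $1-z\cdot y_a/|y_a|^2$ for those $a\le q$ with $r_a<1$. This function is admissible, and scaling gives
$$b_i\le\frac{Cr_{q+1}^{q-\nu}}{r_1\cdots r_q}\le\frac C{r_1\cdots r_q}.\tag{14}$$

This bound alone would lose logarithmic factors, so we use a second construction. Suppose that $r_2<1$, and let $\phi$ be the angle between $y_1$ and $y_2$. The line through these points is at distance at least $\frac12r_1\sin\phi$ from the origin. Hence there is an affine function, equal to one at the origin and with gradient at most $2/(r_1\sin\phi)$, that vanishes at both points. Use it together with the factors for $y_3,\dots,y_{q+1}$ and the cutoff $\chi(z/r_{q+2})$. We obtain
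$$b_i\le\frac C{r_1\sin\phi\;r_3\cdots r_{q+1}}.\tag{15}$$
This also holds when $r_2=1$, with the convention $\sin\phi=1$.

Put $\theta=1/(2d)$. A weighted geometric mean of (14) and (15) gives $b_i\le Cw/r_1$, where
$$w=(\sin\phi)^{-\theta}\,r_2^{\theta-1}\,(r_3\cdots r_q)^{-1}\,r_{q+1}^{-\theta}.$$

In both cases, the event in the lemma implies $T\varepsilon\le r_1\le\varepsilon V$, where $V=(CM_iw)^{1/\alpha}$. On $\{r_1<1\}$, integrate out $y_1$ by the Mecke formula, and drop the requirement that it is the nearest point. The probability is at most $C\varepsilon^dE[V^d;V\ge T]$. In this expectation, $y_2,y_3,\dots$ are the ordered points of a unit Poisson process, the direction of $y_1$ is fixed, and $M_i-2$ is a Poisson variable.

It remains to show $EV^d<\infty$. By Hölder's inequality, it suffices to show that $Ew^{d\gamma}<\infty$ for some $\gamma>1$ when $\nu>1$. The angle is independent of the radii, and $(\sin\phi)^{-\gamma/2}$ is integrable for $\gamma<2$ because $d\ge2$. In the variables $t_a=r_a^d$, the radial part is bounded by a constant times
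$$\int_{0<t_2<\dots<t_{q+1}<1}t_2^{\gamma(\theta-1)}(t_3\cdots t_q)^{-\gamma}t_{q+1}^{-\gamma\theta}\,dt,$$
plus similar integrals in which the last variables equal one. For $\gamma$ close to one, integration in $t_2$ produces a positive power close to $\theta$. Each further integration preserves a positive power, so all these integrals converge.

On $\{r_1=1\}$, we have $w=1$ and $V\ge1/\varepsilon\ge T$. Markov's inequality gives a bound of the same form. ∎

*Proof of Theorem 2.* We use the standard localization $\|f\|_{(1)}^2\asymp\int\|\chi(\cdot-x)f\|_{(1)}^2dx$. Let $f_i$ be supported in $Y_i+B_1$. At a point $x$ where $f_i$ contributes to the integrand, at most $M_i$ of these functions contribute. The Cauchy–Schwarz inequality gives
$$\Big\|\sum_iy_if_i\Big\|_{(1)}^2\le C\sum_iM_iy_i^2\|f_i\|_{(1)}^2.$$
By (13), every principal submatrix of $G$ therefore satisfies
$$\|G_{JJ}\|\le C\max_{i\in J}(M_ib_i)^2.\tag{16}$$
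Lemma 6 with $T=0$ yields $\Pr(\|G\|>\varepsilon^{-2\alpha})\le Cn\varepsilon^d$. Since $\kappa(K)\le nk(0,0)\ell^{-2\nu}\|G\|$, the theorem follows. ∎

### B.2 Screening

The next lemma is a form of the screening effect of Stein (2002).

**Lemma 7.** For each $\eta>0$, there is $\delta>0$ with the following property. If $f\in H^s(\mathbb R^d)$ vanishes on a $\delta R$-dense subset of $B_R$, then $\|\chi(\cdot/R)f\|_{(0)}\le(1+\eta)\|f\|_{(0)}$.

*Proof.* By scaling, take $R=1$. Write $s=r+\theta$ with an integer $r$ and $0<\theta\le1$. Then $\|f\|_{(0)}$ is a constant multiple of $[\nabla^rf]_\theta$. Here $[g]_\theta$ is the Gagliardo seminorm for $\theta<1$, and $[g]_1=\|\nabla g\|_{L^2}$.

If $\chi(x)\ge\chi(y)$, then
$$|(\chi g)(x)-(\chi g)(y)|\le|g(x)-g(y)|+|\chi(x)-\chi(y)|\,|g(x)|,$$
and the last term vanishes unless $x\in B_1$. Thus $[\chi g]_\theta\le[g]_\theta+C\|g\|_{L^2(B_1)}$, which is also clear for $\theta=1$. By the Leibniz rule,
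$$\|\chi f\|_{(0)}\le\|f\|_{(0)}+C\|f\|_{H^r(B_1)}.$$

If the lemma fails, there are functions $f_l$ vanishing on $1/l$-dense subsets of $B_1$, with $\|f_l\|_{H^r(B_1)}=1$ and $\|f_l\|_{(0)}$ bounded. They are bounded in $H^s(B_1)$. Since $s>\max\{r,d/2\}$, a subsequence converges both in $H^r(B_1)$ and uniformly. The limit must be zero, which is a contradiction. ∎

For functions supported in a fixed ball, the Poincaré inequality shows that $\|f\|_{(0)}\asymp\|f\|_{(1)}$. It also shows that $\|f\|_{(\ell)}/\|f\|_{(0)}\to1$ uniformly as $\ell\to0$.

**Lemma 8.** Let $\Pi\subset\mathbb R^d\setminus\{0\}$ be locally finite. Suppose that for each $\delta>0$ there is $R$ such that $\Pi\cap B_R$ is $\delta R$-dense in $B_R$. Let the finite sets $\Pi_n$ eventually agree with $\Pi$ on every ball, and let $\ell,\varepsilon\to0$. Then, for $h\ne0$,
$$\varepsilon^{-2\alpha}\sup\{f(\varepsilon h)^2:\ \|f\|_{(\ell)}\le1,\ f=0\text{ on }\Pi_n\cup\{0\}\}\longrightarrow Q_\Pi(h)\in(0,\infty).$$

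*Proof.* For the lower limit, take a function $f$ admissible for $Q_\Pi(h)$. Use $f$ itself if $\nu>1$, and $\varepsilon^\nu f(\cdot/\varepsilon)$ if $\nu<1$. For large $n$, the resulting function vanishes on $\Pi_n\cup\{0\}$ and has norm at most $1+o(1)$.

For the upper limit, take a function $f$ admissible on the left side. By Lemma 7, for a suitable fixed $R$, the function $\tilde f=\chi(\cdot/R)f/(1+\eta)$ belongs to $\mathcal B$ and vanishes on $\Pi$. If $\nu<1$, scaling gives $\tilde f(\varepsilon h)^2\le\varepsilon^{2\nu}Q_\Pi(h)$. If $\nu>1$, these functions are bounded in $C^{1,\beta}$ for some $\beta>0$. Hence $\tilde f(\varepsilon h)=\varepsilon h\cdot\nabla\tilde f(0)+o(\varepsilon)$ uniformly. Letting $\eta\to0$ gives the upper limit.

For $\nu>1$, the same localization shows that $Q_\Pi$ is finite. For $\nu<1$, finiteness follows from $\int|e^{\mathrm i\xi\cdot h}-1|^2|\xi|^{-2s}d\xi<\infty$. Positivity follows by testing with a bump function, supported away from $\Pi$ if $\nu>1$. ∎

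### B.3 Proof of Theorem 3

Put $\varepsilon=n^{-1/d}$ and fix $T$. Call $\{i,i'\}$ a *close pair* if $|Y_i-Y_{i'}|\le T\varepsilon$, and let $J$ be the union of all close pairs. Since $G$ is positive definite,
$$\|G_{JJ}\|\le\|G\|\le\|G_{JJ}\|+\|G_{J^cJ^c}\|.$$
By (16) and Lemma 6, for every $\eta>0$,
$$\lim_{T\to\infty}\limsup_{n\to\infty}\Pr\big(\varepsilon^{2\alpha}\|G_{J^cJ^c}\|>\eta\big)=0.\tag{17}$$

*Step 1: Poisson limit.* We add marks to the Poisson limit for short distances of Silverman and Brown (1978). Let $N_t$ count the close pairs $i<i'$ with $2\varepsilon^{2\alpha}G_{i'i'}>t$. We compute its factorial moments.

The expected number of connected configurations of close pairs on $v$ indices is $O(n^{2-v})$. So only disjoint pairs contribute in the limit.

For $r$ disjoint pairs, condition on their original positions $x_a$ and $x_a+\ell\varepsilon h_a$, where $|h_a|\le T$ and $a\le r$. We may assume that the $x_a$ are distinct Lebesgue points of $p$ with $p(x_a)>0$. View the remaining samples from each $x_a$ at scale $\ell$. On bounded windows, these configurations converge jointly in total variation to independent Poisson processes $\Pi_{x_a}$ of intensities $p(x_a)/\Lambda$. Such processes almost surely satisfy the hypothesis of Lemma 8.

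By coupling and Lemma 8, the variables $\varepsilon^{-2\alpha}/G_{i'i'}$ of the $r$ pairs converge jointly to the independent variables $Q_{\Pi_{x_a}}(h_a)$. The level sets of $Q_\Pi$ have volume zero by homogeneity. We also have $(\ell\varepsilon)^d=1/(n^2\Lambda)$, and translation is continuous in $L^2$. Therefore the $r$th factorial moment of $N_t$ converges to $I_T(t)^r$, where
$$I_T(t)=\frac1{2\Lambda}\int p(x)^2\,E\operatorname{vol}\{|h|\le T:\ Q_{\Pi_x}(h)<2/t\}\,dx.$$
Hence $\Pr(N_t=0)\to e^{-I_T(t)}$, and this limit is continuous in $t$.

*Step 2: The norm of $G_{JJ}$.* We claim that
$$\|G_{JJ}\|=2\max_{i<i'\text{ close}}G_{i'i'}+o_p(\varepsilon^{-2\alpha}),\tag{18}$$
where an empty maximum is zero.

First moment bounds show that $|J|=O_p(1)$. They also show that, with probability tending to one, the close pairs are disjoint, are at distance at least $\log n$ from each other, and are at distance at least $1/\log n$ from all other samples.

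For a close pair, take a bump function equal to one at both points and zero at the other samples. By (13),
$$(e_i+e_{i'})^\top G(e_i+e_{i'})\le C(\log n)^{2\nu}.$$
The proof of Theorem 2 gives $\|G\|=O_p(\varepsilon^{-2\alpha})$. By the Cauchy–Schwarz inequality for $G$, both $G_{ii}$ and $-G_{ii'}$ therefore equal $G_{i'i'}+o_p(\varepsilon^{-2\alpha})$. Testing $G$ on $(e_i-e_{i'})/\sqrt2$ proves the lower bound in (18).

For the upper bound, fix $\eta>0$ and take $\delta$ from Lemma 7. Consider the indices $i\in J$ for which the other samples are not $\delta R$-dense in $Y_i+B_R$. By the calculation of Step 1 with $r=1$, their expected number has upper limit below $\eta$ when $R$ is large.

Suppose that there is no such index. For $i\in J$, multiply the minimizer in (13) for $y=e_i$ by $\chi((\cdot-Y_i)/R)$. By Lemma 7, we obtain functions $f_i$ supported in $Y_i+B_R$ with
$$f_i(Y_l)=\delta_{il},\qquad\|f_i\|_{(\ell)}^2\le(1+\eta+o(1))^2G_{ii}.$$
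Off the diagonal, the kernel of $(\ell^2-\Delta)^s$ is bounded by $C|x-y|^{-d-2s}$, uniformly in $\ell$. Also, $\|f_i\|_{L^1}\le C_R\|f_i\|_{(\ell)}$. Functions belonging to different pairs are therefore asymptotically orthogonal. Using $\sum_{i\in J}y_if_i$ in (13), we get
$$\|G_{JJ}\|\le(1+\eta+o_p(1))^2\max_{i<i'\text{ close}}(G_{ii}+G_{i'i'}).$$
Since $\eta$ is arbitrary, (18) follows.

*Step 3: The constant.* Steps 1 and 2 and (17) show that $\Pr(\varepsilon^{2\alpha}\|G\|\le t)\to e^{-I_\infty(t)}$, where $I_\infty=\lim_TI_T$. The tail bound for $\|G\|$ shows that $I_\infty(t)$ is finite for large $t$. It is positive because $Q_\Pi$ is finite.

Scaling gives $Q_\Pi(ah)=a^{2\alpha}Q_\Pi(h)$ and $Q_{a\Pi}(h)=a^{2(\nu-\alpha)}Q_\Pi(h)$ for $a>0$. Hence
$$I_\infty(t)=\frac{c_{d,\nu}}2\Big(\frac2t\Big)^{d/(2\alpha)}\Lambda^{-\nu/\alpha}\int p^{1+\nu/\alpha}dx,$$
and $0<c_{d,\nu}<\infty$. Since $\lambda_{\min}(K)=\ell^{2\nu}/\|G\|$, the substitution $y=t^{-1}\Lambda^{-2\nu/d}$ gives (4).

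The law of large numbers for $k(\cdot,X_i)\otimes k(\cdot,X_i)$ in the Hilbert–Schmidt norm gives $\lambda_{\max}(K)/n\to\mu_1$. This proves (5). ∎
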